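# Index Coding, Undecidability and the Number of Integer Variables in Convex Reformulations of Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-convex quadratic constraints on bounded variables can be convexified by binary expansion: exactly if the variables are integer, and approximately if they are continuous. We ask how many new integer variables are really needed. We fix a system of quadratic inequalities, require the reformulation to be valid for all linear terms and right-hand sides, and let the range $N$ of the variables grow. For continuous variables we allow an error of 1, which corresponds to an error of $N^{-2}$ on the unit box.

For every index coding problem with $k$ messages and broadcast rate $\beta$, we give a system of separable inequalities for which the minimum number is $(k+\beta+o(1))\log_2 N$. We then prove that no algorithm can decide, given a general system (in any number of variables) and an integer $\rho$, whether $(\rho+o(1))\log_2 N$ integer variables suffice. Both results hold for integer and for continuous variables. The second holds even if every constraint matrix has rank at most three and at most one negative eigenvalue.

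**Keywords:** mixed-integer nonlinear programming, convex reformulation, binary expansion, index coding, undecidability

## 1 Introduction

A popular way to solve a non-convex *mixed-integer quadratically constrained quadratic program* (MIQCQP) is to rewrite it so that integrality is its only non-convex feature, and then call a convex mixed-integer solver. The Quadratic Convex Reformulation method of Billionnet *et al.* [7, 8] does this for a quadratic objective.

Galli & Letchford [14] extended that method to quadratic constraints. They replace each bounded integer variable by its bits. They also note that, by a theorem of Jeroslow [16], bounds cannot be computed in general if they are not supplied. For continuous variables, they give conditions for convexification in terms of submatrices that must vanish or be positive semidefinite. When these conditions fail, binary expansion still yields a reformulation with any prescribed positive error [5, 6, 11].

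The price is paid in new integer variables. Expanding $n$ variables of range $N$ takes about $n\log_2 N$ bits, and this is often more than necessary. One would like to read the true requirement off the constraint matrices. We call the optimal coefficient of $\log_2 N$, when it exists, the *rate* of the system. The minimum is taken over all convex reformulations that are valid for every choice of linear terms and right-hand sides. They must be exact for integer variables, and have error at most 1 for continuous ones.

Since all variables are now bounded, Jeroslow's obstacle seems to have gone. In the continuous case, one can even solve every instance exactly by quantifier elimination. Nevertheless, we prove the following.

- Finding the rate contains the *index coding* problem of information theory. An index coding problem with $k$ messages and broadcast rate $\beta$ yields a separable system of rate exactly $k+\beta$ (Theorem 1 and Corollary 1).
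- It is undecidable whether the rate of a given system is at most a given integer. This holds for integer and for continuous variables, and for systems whose rate is known to exist (Theorem 2).

Consequently, no effective criterion based on ranks, eigenvalues or semidefinite programs can characterise the rate. Our lower bounds allow arbitrary convex sets and unbounded integer variables. The upper bounds come arbitrarily close to the rate with mixed 0-1 *linear* formulations of size $O(\log N)$.

In the undecidability result, the number of variables is part of the input and the constraints need not be separable. The result concerns exact comparison with a threshold, and does not exclude approximating the rate.

Section 2 surveys earlier work and states the results that we quote. Section 3 sets up the model and gives two general bounds. Section 4 constructs the systems and their reformulations, and Section 5 proves matching lower bounds. Section 6 deals with undecidability, and Section 7 lists some open questions. Logarithms are to base 2 unless another base is shown.

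## 2 Literature Review

We draw on three areas: reformulation (Subsection 2.1), index coding (Subsection 2.2), and group theory and additive combinatorics (Subsection 2.3).

### 2.1 Binary expansion and lower bounds

Binary expansion of integer variables is used in [7, 14]. For continuous variables, relaxations with $O(\log(1/\varepsilon))$ binary variables per original variable and error $\varepsilon$ are given by Castro [11] and Beach *et al.* [5, 6]. Some error is unavoidable in general, since the closure of a bounded mixed-integer convex representable set is a finite union of compact convex sets (Xu *et al.* [24]).

The basic tool for lower bounds is the *midpoint lemma* of Lubin *et al.* [20]. It rests on the fact that two solutions whose integer parts agree modulo 2 have a feasible midpoint. Lower bounds of a different kind, for linear formulations of limited size, are due to Cevallos *et al.* [13].

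### 2.2 Index coding

In index coding [1, 3], a sender holds $k$ messages from an alphabet of size $m$. Each receiver knows some of the messages and wants another. The sender makes one broadcast, from which every receiver must be able to recover what it wants.

If $\chi(m)$ is the least number of distinct broadcasts needed, then $\log\chi(m)/\log m$ converges to the *broadcast rate* $\beta$. This need not be an integer; see Blasiak *et al.* [9]. Versions in which receivers know and want linear combinations of messages have been studied over finite fields [10]. We will need such a version over the integers.

Several neighbouring problems are undecidable. These include exact solvability in network coding (Li [19]), entropic and almost multilinear representability of matroids (Kühne & Yashfe [18]), and membership in the closure of the entropic cone (Yashfe [25]). We do not use these theorems. We do borrow from [18] the plan of starting with a group whose word problem is undecidable and which has approximate matrix representations.

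### 2.3 Three quoted results

**Fact 1** (Kharlampovich [17]) *There is a finitely presented solvable group whose word problem is undecidable.*

The next fact is Følner's condition, which holds because solvable groups are amenable [12, Chapter 4].

**Fact 2** *Let $H$ be a finite subset of a solvable group, and let $\delta>0$. There is a finite non-empty subset $F$ of the group such that $Hh\subseteq F$ for at least $(1-\delta)|F|$ elements $h\in F$.*

The last fact combines the Balog–Szemerédi–Gowers theorem with the Plünnecke–Ruzsa inequalities [21, Sections 2.5 and 6.5]. Here $iP$ denotes the set of sums of $i$ elements of $P$.

**Fact 3** *There is an absolute constant $C_0$ with the following property. Let $K\ge2$, and let $P,P'$ be subsets of an abelian group with at most $m$ elements each. Suppose that some set of at least $m^2/K$ pairs in $P\times P'$ has at most $Km$ distinct sums. Then there is $P_0\subseteq P$ with $|P_0|\ge K^{-C_0}m$ and $|iP_0-jP_0|\le K^{C_0(i+j)}m$ for all integers $i,j\ge1$.*

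We will apply Fact 3 to the graph of a nearly additive function, an idea due to Gowers [15]. The general principle that extremal configurations give rise to rings of endomorphisms appears in Bays & Breuillard [4].

## 3 Counting Integer Variables

### 3.1 The model

A *system* is a list of quadratic forms $q_j(x)=x^TQ^jx$, for $j=1,\dots,r$, where the $Q^j$ are symmetric integer matrices of order $n$. A constraint $q_j(x)+c^j\cdot x\le h_j$ splits into $q_j(x)\le w_j$ and the linear constraint $w_j+c^j\cdot x\le h_j$. To handle all linear terms and right-hand sides at once, we therefore reformulate the set

$$E=\{(x,w):\ x\in X,\ w_j\ge q_j(x)\ \ (j=1,\dots,r)\}.$$

For a positive integer $N$, we consider two choices of domain $X$ and tolerance $\tau$:

- the *integer case*, with $X=\{0,\dots,N\}^n$ and $\tau=0$;
- the *continuous case*, with $X=[0,N]^n$ and $\tau=1$.

After scaling, the continuous case is that of the unit box with error $\varepsilon=N^{-2}$.

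A *reformulation with $p$ integer variables* is a convex set $C$ of points $(x,w,y,z)$, where $y$ has any finite dimension and $z\in\mathbb R^p$, with two properties:

- every $(x,w)\in E$ extends to a point of $C$ with $z\in\mathbb Z^p$;
- every point of $C$ with $x\in X$ and $z\in\mathbb Z^p$ satisfies $w_j\ge q_j(x)-\tau$ for all $j$.

In the integer case, $x$ keeps its integrality constraints. Counting these as well would only add $n$.

Let $p_{\mathbb Z}(N)$ and $p_{\mathbb R}(N)$ be the least possible $p$ in the two cases. If $p_{\mathbb Z}(N)/\log N$ and $p_{\mathbb R}(N)/\log N$ have a common limit, we call it the *rate* of the system.

One may intersect $C$ with any convex relaxation of $E$ at no cost in integer variables. So nothing changes if, as in [14], the continuous relaxation must be as strong as the semidefinite one.

### 3.2 A lower bound

Call $S\subseteq X$ *compatible* if $q_j(x-x')\ge-4\tau$ for all $x,x'\in S$ and all $j$. The midpoint argument of [20] takes the following form.

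**Proposition 1** *If there is a reformulation with $p$ integer variables, then $X$ is a union of at most $2^{p+n}$ closed compatible sets.*

**Proof.** For each $x\in X$, choose a point $(x,w,y,z)\in C$ with $w_j=q_j(x)$ for all $j$ and $z$ integral. Classify the points $x$ by $z$ modulo 2 and, in the integer case, also by $x$ modulo 2.

If $x$ and $x'$ are in the same class, the midpoint of the chosen points lies in $C$. Its $z$-part is integral and its $x$-part is in $X$. Hence

$$\tfrac14\,q_j(x-x')=\frac{q_j(x)+q_j(x')}{2}-q_j\Big(\frac{x+x'}2\Big)\ \ge\ -\tau .$$

Each class is therefore compatible, and so is its closure. □

### 3.3 Partial binary expansion

To save binary variables, we expand $x$ in a large base and record only a *colour* of each digit vector. The choice among digit vectors of one colour is left to continuous variables. The formulation uses the disaggregation of Balas [2] and a logarithmic encoding as in [23].

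**Proposition 2** *Let $B\ge2$ be an integer. Suppose that, possibly after a unimodular change of variables, there is a map $\phi:\{0,\dots,B-1\}^n\to\{0,1\}^e$ such that*

$$q_j(d-d')\ \ge\ 2\,\|Q^j(d-d')\|_1\qquad(j=1,\dots,r)\tag{1}$$

*whenever $\phi(d)=\phi(d')$. Then, in both cases, there is a mixed 0-1 linear reformulation with $O(\log N)$ variables and constraints, and with $e\log_BN+O(1)$ binary variables.*

**Proof.** After the change of variables and an integer translation, $X$ lies in $[0,B^I-1]^n$ for some $I=\log_BN+O(1)$. The translation alters each $q_j$ by an affine function, which we absorb into $w_j$.

Put $x=B^Iy^0$ and $w=B^{2I}w^0$. For $i=1,\dots,I$, impose the following constraints, where $d$ ranges over the digit vectors and $\mathbf 1$ is the all-ones vector:

$$
\begin{aligned}
&\textstyle\sum_d\lambda_{id}=1,\qquad z^i=\sum_d\lambda_{id}\,\phi(d)\in\{0,1\}^e,\\
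&\textstyle y^i=\sum_d y^{id},\qquad 0\le y^{id}\le\lambda_{id}\mathbf 1,\\
&\textstyle By^{i-1}=\sum_d\lambda_{id}\,d+y^i,\\
&\textstyle B^2w^{i-1}_j=\sum_d\big(\lambda_{id}\,q_j(d)+2d^TQ^jy^{id}\big)+w^i_j\qquad(j=1,\dots,r).
\end{aligned}
$$

In the integer case, add $y^I=0$ and $w^I\ge0$. In the continuous case, add $w^I_j\ge-\gamma$, where $\gamma$ bounds every $|q_j|$ on $[0,1]^n$.

Given $x\in X$, let $\lambda$ select its digits, let $y^i$ be the successive remainders, and put $w^i_j=q_j(y^i)$. This gives a solution with $w_j=q_j(x)$. Larger values of $w$ are obtained by increasing $w^I$.

Conversely, take any solution. Fix $j$ and let $G_i=w^i_j-q_j(y^i)$. Since $z^i$ is a vertex of the cube, all $d$ with $\lambda_{id}>0$ have the same colour. For these $d$, put $\pi^d=y^{id}/\lambda_{id}\in[0,1]^n$. Expanding $q_j(By^{i-1})$ gives

$$B^2G_{i-1}-G_i=\frac12\sum_{d,d'}\lambda_{id}\lambda_{id'}\Big(q_j(d-d')+2(d-d')^TQ^j(\pi^d-\pi^{d'})\Big).$$

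Every term is non-negative by (1). Therefore $w_j-q_j(x)=B^{2I}G_0\ge G_I$.

In the integer case $G_I\ge0$, as required. In the continuous case $G_I\ge-2\gamma$. To reduce this error to 1, apply the construction to $(Jx,J^2w)$ for a constant $J$ with $J^2\ge2\gamma$. This adds $O(1)$ to $I$. □

Taking $B=2$ and $\phi(d)=d$ gives ordinary binary expansion, with $n\log N+O(1)$ binary variables.

## 4 From Coding Problems to Quadratic Constraints

### 4.1 Coding problems over the integers

A *coding problem* $\Lambda$ has a vector of $k$ *messages* $s\in\mathbb Z^k$ and finitely many *receivers* $(A,\ell)$. Here $A$ is a finite, possibly empty, set of linear forms that the receiver knows, and $\ell$ is a linear form that it wants. All forms are non-zero and have integer coefficients.

A set $T\subseteq\mathbb Z^k$ is *admissible* if, for every receiver $(A,\ell)$ and all $s,s'\in T$,

$$\alpha(s-s')=0\ \text{ for all }\alpha\in A\quad\Longrightarrow\quad\ell(s-s')=0.\tag{2}$$

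Thus $T$ is admissible exactly when its elements can share a broadcast. Subsets and translates of admissible sets are admissible.

Let $\chi(m)$ be the least number of admissible sets that partition $\{0,\dots,m-1\}^k$. Let $M(m)$ be the largest size of an admissible subset of that cube. Define

$$\beta(\Lambda)=\liminf_{m\to\infty}\frac{\log\chi(m)}{\log m},\qquad \sigma(\Lambda)=\limsup_{m\to\infty}\frac{\log M(m)}{\log m}.$$

If every form is a single coordinate, $\Lambda$ is an index coding problem and $\beta(\Lambda)$ is its broadcast rate. The two quantities are linked by a standard covering argument (compare [1]).

**Proposition 3** *$\beta(\Lambda)+\sigma(\Lambda)=k$.*

**Proof.** Clearly $\chi(m)\ge m^k/M(m)$. Now translate a largest admissible set by a uniformly random vector in $\{1-m,\dots,m-1\}^k$. A given point of the cube is covered with probability at least $M(m)/(2m)^k$.

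With more than $(2m)^k\,k\ln m/M(m)$ independent translates, the expected number of uncovered points is below 1. Hence $\chi(m)\le(2m)^k(1+k\ln m)/M(m)$. Taking logarithms gives the result. □

### 4.2 The associated system

The system $Q(\Lambda)$ has $n=2k$ variables $x=(a,b)$, with $a,b\in\mathbb R^k$. Let $L$ consist of the $k$ coordinate forms and all wanted forms. The quadratic forms of the system are

$$\nu_\ell(a,b)=\ell(a)^2-2\,\ell(b)^2\qquad(\ell\in L)\tag{3}$$

and

$$\sum_{\alpha\in A}\alpha(a)^2-\nu_\ell(a,b)\qquad\text{for each receiver }(A,\ell).\tag{4}$$

From now on, $c$ is a positive integer that bounds the 1-norm of every form in $\Lambda$.

We use two properties of the Pell form $\xi^2-2\zeta^2$. It has unimodular automorphisms with arbitrarily large entries, which gives the upper bound. It has no non-trivial integer zero, and the region where it is small is thin far from the origin. These two observations give the lower bounds.

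### 4.3 Reformulation

**Proposition 4** *For every $\eta>0$ and in both cases, $Q(\Lambda)$ has mixed 0-1 linear reformulations with $O(\log N)$ variables and constraints, and with at most $(k+\beta(\Lambda)+\eta)\log N+O(1)$ binary variables. The implied constants depend on $\Lambda$ and $\eta$.*

**Proof.** Fix $m$ and a partition of $\{0,\dots,m-1\}^k$ into $\chi(m)$ admissible sets. Let $B=8cm$. Using a large power of $3+2\sqrt2$, choose positive integers $\mu\ge B$ and $\theta$ with $\mu^2-2\theta^2=1$. The substitution

$$a=\mu\tilde a+2\theta\tilde b,\qquad b=\theta\tilde a+\mu\tilde b$$

is unimodular. It gives

$$\nu_\ell=\ell(\tilde a)^2-2\ell(\tilde b)^2,\qquad \alpha(a)=\mu\,\alpha(\tilde a)+2\theta\,\alpha(\tilde b).$$

Write a digit vector in the new variables as $(8c\,s+s^0,\ b^0)$. Here $s\in\{0,\dots,m-1\}^k$, $s^0\in\{0,\dots,8c-1\}^k$ and $b^0\in\{0,\dots,B-1\}^k$. Let its colour consist of $s^0$, $b^0$ and the part of the partition that contains $s$.

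Two digit vectors of the same colour differ by a vector $v=(\Delta,0)$, where $\Delta\in8c\,\mathbb Z^k$ and $\|\Delta\|_\infty<B$. Moreover, $\Delta$ satisfies the implication (2) in place of $s-s'$. We check (1) for each quadratic form $q$ of the system, writing $Q$ for its matrix in the new variables.

For a form (3), we have $q(v)=\ell(\Delta)^2$ and $\|Qv\|_1\le c\,|\ell(\Delta)|$. Since $\ell(\Delta)$ is a multiple of $8c$, condition (1) holds.

For a form (4), put $Y=\sum_{\alpha\in A}|\alpha(\Delta)|$. Each $\alpha(\Delta)$ is a multiple of $8c$, and $\theta<\mu$. Hence

$$q(v)\ge8c\mu^2Y-\ell(\Delta)^2,\qquad\|Qv\|_1\le3c\mu^2Y+c\,|\ell(\Delta)|,$$

and so

$$q(v)-2\|Qv\|_1\ \ge\ 2c\mu^2Y-\ell(\Delta)^2-2c\,|\ell(\Delta)|.$$

If $Y=0$, then $\ell(\Delta)=0$ by (2), and the right-hand side vanishes. Otherwise $Y\ge8c$. As $|\ell(\Delta)|\le cB$, the right-hand side is then at least $c^2(16\mu^2-B^2-2B)>0$.

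Proposition 2 therefore applies with $e=\lceil\log(B^k(8c)^k\chi(m))\rceil$. Along a suitable sequence of values of $m$, the ratio $e/\log B$ tends to $k+\beta(\Lambda)$. □

## 5 Matching Lower Bounds

We now bound the size of a compatible set for $Q(\Lambda)$.

### 5.1 Integer variables

**Proposition 5** *In the integer case, a compatible set for $Q(\Lambda)$ has at most $M(N+1)$ elements.*

**Proof.** Let $(\Delta a,\Delta b)$ be the difference of two of its points. If $\Delta a=0$, then (3) for the coordinate forms gives $\Delta b=0$. So the points have distinct $a$-parts.

Suppose that $\alpha(\Delta a)=0$ for all forms $\alpha$ known to a receiver $(A,\ell)$. Then (3) and (4) give $\ell(\Delta a)^2=2\ell(\Delta b)^2$. Since $\sqrt2$ is irrational, $\ell(\Delta a)=0$. The $a$-parts thus form an admissible set. □

### 5.2 Continuous variables

For real variables, the implication (2) can fail by a wide margin. We show that a failure by a margin $R$ forces the set to be thinner by a factor $R$. This loss of volume pays for splitting the set into admissible pieces.

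**Proposition 6** *In the continuous case, a closed compatible set for $Q(\Lambda)$ has volume $O\big((\log N)^{|L|}M(N+1)\big)$.*

**Proof.** All implied constants depend only on $\Lambda$. Let $S$ be the set. For $s\in\{0,\dots,N\}^k$, let $S_s=\{(a,b)\in S:\lfloor a\rfloor=s\}$, and call $s$ *occupied* if $S_s\ne\emptyset$. Two points of $S_s$ satisfy $|\Delta a_i|<1$ and, by (3), $2\Delta b_i^2\le5$. So $S_s$ has diameter $O(1)$.

For an occupied $s$ and $\ell\in L$, consider the numbers $|\ell(s-s')|$, where $s'$ is occupied and some receiver $(A,\ell)$ has $\alpha(s-s')=0$ for all $\alpha\in A$. Let $R_\ell(s)$ be the least element of $\{1,2,4,\dots\}$ that exceeds all these numbers.

We claim that the image of $S_s$ under $(a,b)\mapsto(\ell(a),\ell(b))$ lies in a plane region of area $O(1/R)$, where $R=R_\ell(s)$. If $R<4c$, this follows from the bound on the diameter.

Otherwise, there are a receiver $(A,\ell)$ and an occupied $s'$ as above with $|\ell(s-s')|\ge R/2$. Fix $(a',b')\in S_{s'}$. For $(a,b)\in S_s$, put $\xi=\ell(a-a')$ and $\zeta=\ell(b-b')$. We have $|\alpha(a-a')|\le c$ for $\alpha\in A$. Compatibility for (3) and (4) then gives

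$$-4\ \le\ \xi^2-2\zeta^2\ \le\ |A|c^2+4.$$

Also $|\xi|\ge R/2-c\ge R/4$. It follows that $\big|\,|\xi|-\sqrt2\,|\zeta|\,\big|=O(1/R)$. Since $\zeta$ ranges over an interval of length $O(1)$, the claim follows.

Now group the occupied vectors $s$ by the value of $(R_\ell(s))_{\ell\in L}$. There are $O((\log N)^{|L|})$ groups. Fix one, with values $R_\ell$. It suffices to show that its sets $S_s$ have total volume $O(M(N+1))$.

Scan $L$ in order of non-increasing $R_\ell$, and keep each form that is linearly independent of those already kept. Since $L$ contains the coordinate forms, this yields a basis $\ell_1,\dots,\ell_k$. Put $\Pi=\prod_iR_{\ell_i}$. The linear map $(a,b)\mapsto(\ell_i(a),\ell_i(b))_{i=1}^k$ has a non-zero integer determinant. By the claim, each $S_s$ in the group has volume $O(1/\Pi)$.

Each $\ell\in L$ is a rational combination of those $\ell_i$ with $R_{\ell_i}\ge R_\ell$. Let $D$ be a common denominator of the coefficients. There are finitely many possible bases, so $D=O(1)$. Split the group into at most $D^k\Pi$ classes according to the residues

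$$\ell_i(s)\bmod DR_{\ell_i}\qquad(i=1,\dots,k).$$

Let $s,s'$ be in the same class. The values $R_\ell$ are powers of two, so $DR_\ell$ divides $D\,\ell(s-s')$ for every $\ell\in L$. If the premise of (2) holds for a receiver $(A,\ell)$, then also $|\ell(s-s')|<R_\ell$. Hence $\ell(s-s')=0$.

Each class is thus admissible, and the group has at most $D^k\Pi\,M(N+1)$ members. Multiplying by $O(1/\Pi)$ completes the proof. □

### 5.3 The rate

**Theorem 1** *For every coding problem $\Lambda$ with $k$ messages, the system $Q(\Lambda)$ has rate*

$$k+\beta(\Lambda)=2k-\sigma(\Lambda).$$

*That is, $p_{\mathbb Z}(N)$ and $p_{\mathbb R}(N)$ both equal $(k+\beta(\Lambda)+o(1))\log N$.*

**Proof.** The upper bound is Proposition 4. For the lower bound, $X$ has cardinality or volume at least $N^{2k}$. By Propositions 5 and 6, a closed compatible set has cardinality or volume at most $N^{\sigma(\Lambda)+o(1)}$. Proposition 1 then gives $2^{p+2k}\ge N^{2k-\sigma(\Lambda)-o(1)}$. Now use Proposition 3. □

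When all the linear forms are coordinates, the matrices of (3) and (4) are diagonal. This gives:

**Corollary 1** *For every index coding problem with $k$ messages and broadcast rate $\beta$, there is a system of separable quadratic inequalities in $2k$ variables, with coefficients in $\{0,\pm1,\pm2\}$, whose rate is $k+\beta$.*

**Example:** Place five messages on a cycle. Let receiver $i$ know messages $i-1$ and $i+1$ and want message $i$. The broadcast rate is $5/2$ [9]. With indices modulo 5, the constraints are

$$a_i^2-2b_i^2\le w_i,\qquad a_{i-1}^2+a_{i+1}^2-a_i^2+2b_i^2\le w_i'\qquad(i=1,\dots,5).$$

Each of the ten variables appears in a concave term, so a term-by-term treatment expands all of them and uses about $10\log N$ bits. The true minimum is $(7.5+o(1))\log N$. On the unit box with error $\varepsilon$, it is $(3.75+o(1))\log(1/\varepsilon)$. □

## 6 Undecidability

By Theorem 1, it is enough to encode the word problem in $\sigma(\Lambda)$. We first turn a word into a list of matrix equations, and then turn the equations into a coding problem.

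### 6.1 From words to matrix equations

Fix the group $\Gamma$ of Fact 1. Present it as a monoid, with letters for the generators and their inverses, and with finitely many relations $u=1$, where each $u$ is a non-empty word. Add four new letters $g_1,\dots,g_4$.

By a *polynomial* we mean an integer combination of words in all these letters, which do not commute. The empty word is written $1$. Given a non-empty word $\omega$ in the letters of $\Gamma$, let $\mathcal F$ consist of the polynomials $u-1$, one for each relation, together with

$$g_1(\omega-1)g_2+g_3(\omega-1)g_4-1.\tag{5}$$

**Proposition 7** *If $\omega=1$ in $\Gamma$, there is an identity of polynomials*

$$1=\sum_{i=1}^{I}c_i\,u_if_iv_i,\tag{6}$$

*with integers $c_i$, words $u_i,v_i$ and $f_i\in\mathcal F$. If $\omega\ne1$ in $\Gamma$, then for every $\delta>0$ one can replace the letters by rational matrices of some order $d$ so that every $f\in\mathcal F$ has rank at most $\delta d$.*

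**Proof.** If $\omega=1$, then $\omega-1$ lies in the two-sided ideal generated by the polynomials $u-1$. By (5), the ideal generated by $\mathcal F$ then contains $1$.

Suppose that $\omega\neq1$. Apply Fact 2, with $H$ the set of elements represented by suffixes of $\omega$ and of the relation words. Let $d=|F|$ and $F'=\{h\in F:Hh\subseteq F\}$. A letter $g$ of $\Gamma$ acts on $\mathbb Q^F$ by sending the unit vector $e_h$ to $e_{gh}$ if $gh\in F$, and to $0$ otherwise. Each polynomial $u-1$ annihilates $e_h$ for $h\in F'$, so it has rank at most $\delta d$.

The image of $\omega-1$ contains $e_{\omega h}-e_h$ for all $h\in F'$. These are the signed edge vectors of a loopless graph with at least $|F'|$ non-isolated vertices. A spanning forest of this graph has at least $|F'|/2$ edges. So $\omega-1$ has rank at least $(1-\delta)d/2$.

Multiplying a matrix on the left and right can produce any matrix of the same or smaller rank. We may therefore choose $g_1,\dots,g_4$ so that the first two terms of (5) are coordinate projections with disjoint supports and total rank at least $(1-\delta)d$. Then (5) has rank at most $\delta d$. □

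### 6.2 From matrix equations to a coding problem

Write each $f\in\mathcal F$ as $\sum_u f[u]\,u$. Let $W_f$ be the set of all suffixes of words that occur in $f$, including the empty word. The coding problem $\Lambda_\omega$ has the following messages:

- four messages $x_g,y_g,x'_g,y'_g$ for each letter $g$;
- a message $s_{f,u}$ for each $f\in\mathcal F$ and $u\in W_f$.

We call $x_g$, $x'_g$ and $s_{f,1}$ the *inputs*, and let $t$ be their number. The *$g$-pairs* are $(x'_g,y'_g)$ and the pairs $(s_{f,u},s_{f,gu})$ with $gu\in W_f$. The intention is that, in $(x_g,y_g)$ and in every $g$-pair, the second member is $g$ applied to the first.

There are three kinds of receivers.

- **(R1)** For $(x_g,y_g)$ and for each $g$-pair, a receiver knows the first member and wants the second.
- **(R2)** For each $g$-pair $(\xi,\zeta)$, a receiver knows $x_g+\xi$ and wants $y_g+\zeta$.
- **(R3)** For each $f\in\mathcal F$, a receiver knows nothing and wants $\sum_uf[u]\,s_{f,u}$.

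Every receiver knows at most one form. Every form has at most five non-zero coefficients, all equal to $\pm1$.

We call the elements of an admissible set its *rows*. By (R1), a row is determined by its inputs. Hence $M(m)\le m^t$ and $\sigma(\Lambda_\omega)\le t$.

**Proposition 8** *If $\omega\ne1$ in $\Gamma$, then $\sigma(\Lambda_\omega)=t$.*

**Proof.** Take matrices as in Proposition 7, and let $V\subseteq\mathbb Q^d$ be the common kernel of the polynomials in $\mathcal F$. Then $\dim V\ge(1-|\mathcal F|\delta)d$.

Assign arbitrary vectors of $V$ to the inputs, and put $y_g=gx_g$, $y'_g=gx'_g$ and $s_{f,u}=u\,s_{f,1}$. These assignments form a subspace of $(\mathbb Q^d)^k$ of dimension $t\dim V$. In each of them, a receiver's wanted vector is zero whenever all its known vectors are zero.

As $K\to\infty$, the subspace contains $\Omega(K^{t\dim V})$ integer points with entries in $[-K,K]$. In each such point, replace every message $v\in\mathbb Z^d$ by the integer $\sum_{i=1}^d v_i(11K)^{i-1}$. This encoding is linear, and it does not vanish on any non-zero integer vector with entries in $[-10K,10K]$.

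Each form of $\Lambda_\omega$, applied to the difference of two of our points, has entries in that range. So the encoded points are distinct and form an admissible set. They lie in a cube of side $O(K^d)$. Therefore

$$\sigma(\Lambda_\omega)\ \ge\ \frac{t\dim V}{d}\ \ge\ t\,(1-|\mathcal F|\delta).$$

Let $\delta$ tend to zero. □

### 6.3 The converse

Throughout this subsection, suppose that $\sigma(\Lambda_\omega)=t$. Then, along some sequence $m\to\infty$, there are admissible sets $T\subseteq\{0,\dots,m-1\}^k$ with $|T|\ge m^{t-o(1)}$. We call such sets *large*. All asymptotic statements refer to this sequence.

We first show that each letter behaves like an additive map, up to an ambiguity of $m^{o(1)}$ values.

**Proposition 9** *There are a large admissible set $T$ and, for each letter $g$, a set $P_g\subseteq\{0,\dots,m-1\}^2$ such that:*

*(a) $P_g$ has $m^{1-o(1)}$ points, with distinct first coordinates;*

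*(b) for each fixed $j$, at most $m^{o(1)}$ points of $jP_g-jP_g$ share a first coordinate;*

*(c) the values of any $g$-pair on two rows of $T$ differ by an element of $2P_g-2P_g$.*

**Proof.** We start from any large $T$ and shrink it a bounded number of times, keeping it large. Property (c) passes to subsets, so we can treat the letters, and then their pairs, one at a time.

Fix $g$. By (R1), the pair $(x_g,y_g)$ takes at most $m$ values on $T$, and these have distinct first coordinates. Delete the rows whose value occurs fewer than $|T|/(2m)$ times. At least half of the rows remain, and each remaining value occurs in $m^{t-1-o(1)}$ rows.

Let $P$ and $P'$ be the sets of values of $(x_g,y_g)$ and $(x'_g,y'_g)$ on the remaining rows. Both have at most $m$ elements. Fixing two inputs leaves at most $m^{t-2}$ rows, so $m^{2-o(1)}$ elements of $P\times P'$ occur together in a row. By (R2), the sum of such a pair is determined by its first coordinate. There are thus fewer than $2m$ sums.

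Fact 3, with $K=m^{o(1)}$, gives a set $P_g\subseteq P$ satisfying (a), with $|iP_g-jP_g|\le m^{1+o(1)}$ for fixed $i,j$. Keep only the rows with $(x_g,y_g)\in P_g$. The set $T$ is still large.

Let $Z\subseteq jP_g-jP_g$ consist of points with the same first coordinate. By (a), the sums in $Z+P_g$ are all distinct. Hence

$$|Z|\,|P_g|\ \le\ |(j+1)P_g-jP_g|\ \le\ m^{1+o(1)},$$

which proves (b).

Now fix a $g$-pair. By (R1), its value $v$ is determined by the $t-1$ inputs other than $x_g$. Group the rows by those inputs, and delete the groups with fewer than $|T|/(2m^{t-1})$ rows. At least half of the rows remain. For each remaining value $v$, let $P(v)\subseteq P_g$ be the set of values of $(x_g,y_g)$ that occur with it. Then $|P(v)|\ge m^{1-o(1)}$.

By (R2), the union of the sets $v+P(v)$ has fewer than $2m$ points. A maximal pairwise disjoint family of these sets therefore has $m^{o(1)}$ members. Every $v+P(v)$ meets some member $v_0+P(v_0)$, and then $v\in v_0+P_g-P_g$. Assign such a $v_0$ to each row, and keep the rows with the most frequent $v_0$. The set $T$ is still large, and (c) holds for this pair. □

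It remains to evaluate the identity (6) with these approximate maps. Their domains may be sparse, so we use the pigeonhole principle to compose them.

**Proposition 10** *If $\sigma(\Lambda_\omega)=t$, then $\omega\ne1$ in $\Gamma$.*

**Proof.** Suppose that $\omega=1$, and fix an identity (6). Let $W$ be the set of all suffixes of the words $u_iuv_i$, for $1\le i\le I$ and $u\in W_{f_i}$. This finite set does not depend on $m$. Take $T$ and the sets $P_g$ from Proposition 9.

A *selection* consists of:

- a number $\xi_1\in\{0,\dots,m-1\}$, attached to the empty word;
- a point $(\pi_{gu},\xi_{gu})\in P_g$ for each non-empty word $gu\in W$;
- for each $i$, a value $\iota_i$ taken on $T$ by the input $s_{f_i,1}$.

Put $J=|W|-1+I$. Each input takes $m^{1-o(1)}$ values on a large set, so there are $m^{1+J-o(1)}$ selections.

The *mismatches* of a selection are the $J$ integers $\pi_{gu}-\xi_u$ and $\iota_i-\xi_{v_i}$. Each has fewer than $2m$ possible values. So some $m^{1-o(1)}$ selections have the same mismatches. By (a), a selection is determined by $\xi_1$ and its mismatches. These selections therefore have distinct values of $\xi_1$.

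Subtract one of them from all of them. We obtain a family $\Xi$ of $m^{1-o(1)}$ vectors $\xi\in\mathbb Z^W$, with distinct values of $\xi_1$, such that

$$(\xi_u,\xi_{gu})\in P_g-P_g\qquad(gu\in W).\tag{7}$$

Moreover, for each $\xi\in\Xi$ and each $i$, we can choose two rows of $T$ on which $s_{f_i,1}$ differs by $\xi_{v_i}$. For $u\in W_{f_i}$, let $\Delta^i_u$ be the corresponding difference of $s_{f_i,u}$ on these two rows.

Call a function on $\Xi$ *confined* if it takes at most $m^{o(1)}$ values. A fixed integer combination of confined functions is confined. Property (b) gives a second rule:

$(*)$ if $\psi$ is confined and $(\psi,\psi')$ always lies in $jP_g-jP_g$, for some fixed $g$ and $j$, then $\psi'$ is confined.

Fix $i$, and put $\psi_u=\xi_{uv_i}-\Delta^i_u$ for $u\in W_{f_i}$. For the empty word, $\psi_1=0$. By (7) and (c), we have $(\psi_u,\psi_{gu})\in3P_g-3P_g$ whenever $gu\in W_{f_i}$. By $(*)$ and induction on the length of $u$, every $\psi_u$ is confined.

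For a polynomial $h$ whose words lie in $W$, write $\xi(h)=\sum_uh[u]\,\xi_u$. By (R3), we have $\sum_uf_i[u]\,\Delta^i_u=0$. Hence

$$\xi(f_iv_i)=\sum_uf_i[u]\,\psi_u$$

is confined.

If the words of $gh$ also lie in $W$, then (7) shows that $(\xi(h),\xi(gh))\in jP_g-jP_g$, with $j=\sum_u|h[u]|$. Applying $(*)$ to the letters of $u_i$, from right to left, we find that $\xi(u_if_iv_i)$ is confined.

Finally, (6) gives $\xi_1=\sum_ic_i\,\xi(u_if_iv_i)$. So $\xi_1$ is confined. This is a contradiction, since $\xi_1$ takes $m^{1-o(1)}$ values. □

### 6.4 The main result

**Theorem 2** *No algorithm can decide, given a system and an integer $\rho$, whether $p_{\mathbb Z}(N)\le(\rho+o(1))\log N$. The same is true for $p_{\mathbb R}(N)$. Both statements hold even if the input is restricted so that:*

- *the rate of the system exists and is at least $\rho$;*
- *each $Q^j$ has rank at most three and at most one negative eigenvalue;*
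- *each $q_j$ involves at most ten variables, and $Q^j$ has entries in $\{0,\pm1,\pm2\}$.*

**Proof.** Given a non-empty word $\omega$, construct $\Lambda_\omega$, the system $Q(\Lambda_\omega)$ and the integer $\rho=2k-t$. By Theorem 1, the rate exists and equals $2k-\sigma(\Lambda_\omega)\ge\rho$. By Propositions 8 and 10, it equals $\rho$ exactly when $\omega\ne1$ in $\Gamma$. An algorithm for either problem would therefore contradict Fact 1.

Each receiver of $\Lambda_\omega$ knows at most one form. So each of (3) and (4) combines at most three squares, of which just one has a negative coefficient. The last restriction follows by inspecting (R1)–(R3). □

The first-order theory of the real numbers is decidable (Tarski [22]). We obtain:

**Corollary 2** *No algorithm can translate a system and an integer $\rho$ into a first-order sentence over the reals that, whenever the rate exists, is true exactly when the rate is at most $\rho$.*

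Such sentences can express semidefiniteness conditions like those of [14]. They can also express ranks, inertias, optimal values of semidefinite programs, and the existence of subspaces on which the forms are convex. No effectively given finite combination of these tests characterises the rate.

**Remark:** The two outcomes in the proof of Theorem 2 do not depend on which class of formulations one prefers. If $\omega\ne1$, then for each $\eta>0$ there are mixed 0-1 linear reformulations of size $O(\log N)$ with at most $(\rho+\eta)\log N+O(1)$ binary variables. If $\omega=1$, there is an $\eta>0$ such that, for large $N$, every convex reformulation of any size needs more than $(\rho+\eta)\log N$ integer variables.

## 7 Conclusion

Bounds on the variables guarantee that a system of quadratic inequalities can be convexified, exactly for integer variables and approximately for continuous ones. They do not make the asymptotic cost decidable. For reformulations valid for all right-hand sides, the optimal number of integer variables already encodes broadcast rates when the constraints are separable. For general constraints it encodes the word problem.

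Several questions remain. We do not know whether the rate can be approximated to arbitrary precision, or whether $p_{\mathbb Z}(N)/\log N$ and $p_{\mathbb R}(N)/\log N$ converge for every system. Our reduction does not settle decidability for a fixed number of variables or constraints. Finally, the constants in Proposition 4 are large, and it would be useful to find practical systems for which Proposition 2 saves binary variables with a small base.
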